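# Inverting Evolution with Limited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The evolution of two-state characters on $n$ species is commonly modelled by a Cavender-Farris tree. Farach and Kannan showed that if all pairs of leaves have correlation bounded away from zero, then such a tree can be learned from $k$ characters to within variational distance $\tilde O(n/\sqrt k)$. Their algorithm reads the characters once and keeps only about $n^2$ counters. An unrestricted algorithm can achieve $\tilde O(\sqrt{n/k})$.

We show that their rate cannot be substantially improved without a large increase in memory or passes. Suppose that $n^2\le k\le n^{O(1)}$, and that an algorithm makes sequential passes over the characters. If its memory in bits times its number of passes is at most $k$, then its worst-case error is at least $n^{1-o(1)}/\sqrt k$. Reaching the unrestricted rate requires this product to be $n^{1-o(1)}k$, essentially the size of the whole input. The bounds are unconditional and allow unlimited computation.

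For one pass, polynomially many characters, and memory from order $n\log n$ up to $nk$ bits, we determine the optimal error to within a factor $n^{o(1)}$. The better of two simple strategies always attains it: count pairwise differences, or store as many raw characters as will fit.

# 1 Introduction

The input to a phylogeny construction method is a matrix whose rows are species and whose columns are aligned positions, or *characters*. There are often far more columns than rows, and many methods begin by reducing the columns to a summary. Distance methods count differences between pairs of rows. Quartet methods count patterns on four rows at a time. Likelihood searches keep a candidate tree and sweep the matrix repeatedly to score changes to it.

All of these methods carry little information from one column to the next. We ask how much accuracy this costs.

## 1.1 A Model of Evolution and of Memory

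A *Cavender-Farris tree* (CFT) $S$ is a rooted tree with leaves $1,\dots,n$ and a probability $P_e\in(0,1/2)$ on each edge. The root receives a random bit, which we take to be uniform. The bit is copied down the tree and is flipped on each edge $e$ independently with probability $P_e$. Let $\mathcal P_S$ be the distribution of the leaf bits, and let $\mathcal D_S(i,j)$ be the probability that leaves $i$ and $j$ differ.

Following Farach and Kannan [10], we measure error by
$$V(S,S')=\sum_{x\in\{0,1\}^n}|\mathcal P_S(x)-\mathcal P_{S'}(x)|.$$
We also adopt their assumption that $\mathcal D_S(i,j)\le 1/2-\alpha$ for all $i,j$, where $\alpha\in(0,1/2)$ is a constant. We call such trees *$\alpha$-correlated*.

**Problem:** Learning a CFT with limited memory.

**Input:** Independent columns $X_1,\dots,X_k$ drawn from an unknown $\alpha$-correlated CFT $S$. The algorithm reads them in this order $\pi$ times. It retains at most $s$ bits between one column and the next, including between passes.

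**Output:** A CFT $\hat S$, computed from the final state, with $V(S,\hat S)$ small.

The updates and the output may be arbitrary functions. They may depend on the pass, on the position, and on a random string that is not charged to the memory. We call $B=\pi s$ the *budget*. The rate of convergence turns out to be governed by
$$R(n,k,B)=\min\left\{1,\ \ \frac{n}{\sqrt B},\ \ \frac n{\sqrt k}\max\Big(1,\frac n{\sqrt B}\Big)\right\}.$$

Theorem 2 shows that, for $k\le n^{O(1)}$ and $n\le B\le n^{O(1)}$, every algorithm has error at least $n^{-o(1)}R$ on some tree. Theorem 3 attains $O(R\ln n)$ when $s$ is at least a suitable multiple of $n\ln n$, $B\le nk$, and either $\pi=1$ or $B\le\max(k,n^2)$. Under these conditions, for $k\ge n^2$, the picture is as follows.

| Budget | Optimal error, up to $n^{o(1)}$ | Method |
|---|---|---|
| $B\le n^2$ | $\min(1,\,n^2/\sqrt{kB})$ | distances, computed in batches |
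| $n^2\le B\le k$ | $n/\sqrt k$ | distances, as in [10] |
| $k\le B\le nk$ | $n/\sqrt B$ | store $B/n$ columns |

Thus the algorithm of [10] sits at a corner of the tradeoff. A polynomially smaller budget worsens its rate, and a larger one gives no polynomial gain until it exceeds one bit per column. For example, when $k=n^{10}$, no method based on the complete table of pattern counts for all sets of nine species improves on it by a polynomial factor.

Previous lower bounds for learning CFTs in variational distance count only samples. The bound $\Omega(1/k)$ of [10] was raised to $\Omega(\sqrt{n/k})$ by Ambainis, Desper, Farach and Kannan [2]. Without restrictions on the algorithm, this is optimal up to logarithms; see Choo, Dagan, Daskalakis and Kandiros [6]. Polynomial-time algorithms that dispense with $\alpha$ are given by Cryan, Goldberg and Goldberg [7] and in [6]. Roch [17] showed that distances can be very effective for recovering the topology, although they are not a sufficient statistic. Carmel, Das, Kipouridis and Pipis [5] fit trees to a stream of given distances. We know of no earlier tradeoff between memory and accuracy for learning a CFT from its characters.

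The closest lower bounds concern the detection of hidden structure. Dagan and Shamir [8] proved that finding one pair of coordinates with a sufficiently small correlation $w$ requires $kB=\tilde\Omega(n^2/w^2)$. The first row of our table has this form. Garg, Hastings, Pabbaraju and Sharan [11] treat sparse signals planted in a fraction $w$ of the samples, and obtain multi-pass bounds of roughly the form $kB\gtrsim n/w^2$. Both bounds on $B$ weaken as $k$ grows, and near $k=1/w^2$ they give at most about $n^2$. For the other two rows we need $B\gtrsim1/w^2$, for every $k$ up to nearly $1/w^2$.

Memory bounds that persist as $k$ grows come from the work of Raz [16] and of Garg, Raz and Tal [13]. See [18] for recent single-pass bounds for testing problems, and [14, 19] for parity learning with several passes. For parities with bias $\epsilon$, Garg, Kothari, Liu and Raz [12] proved a one-pass memory bound proportional to $1/\epsilon$, whereas storing enough samples costs an amount proportional to $1/\epsilon^2$. Our application needs the full cost of storing the samples.

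We borrow from [13, 16] the use of an extractor property together with a union bound over memory states. We expand the likelihood ratio according to the number of samples in each term, as in Brennan et al. [3]. The main work lies in Lemmas 4 and 5. The first shows that any short summary of the data makes the low-order terms small. The second shows that, for a streaming algorithm, the remaining terms are negligible.

Section 2 proves the lower bound. Section 3 gives the matching algorithms, and Section 4 discusses the gaps that remain. Throughout, $n$ is sufficiently large.

# 2 A Lower Bound for Limited Memory

Our hard trees contain many small clades, each below an edge of very small probability $w$. A mutation on such an edge is conspicuous to an observer who knows the clade. We show that an algorithm with a small budget cannot tell whether a given clade is present, even if its members are revealed after the last pass.

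## 2.1 Trees with Hidden Clades

Let $n^{-O(1)}\le w\le1/n$, and put
$$m=\Big\lceil\frac{\ln n}{\ln\ln n}\Big\rceil,\qquad p=n^{-1/m},\qquad p'=\frac{p-w}{1-2w},\qquad b=\Big\lfloor\frac n{2m}\Big\rfloor .$$
Then $p\sim1/\ln n$, $mp=o(1)$, and $p-w\le p'\le p$.

**Definition:** Let $A_1,\dots,A_b$ be disjoint sets of $m$ leaves, and let $z\in\{0,1\}^b$. In the tree $S_z$, for each $i$ with $z_i=1$, the root has a child across an edge of probability $w$. The leaves of $A_i$ are joined to that child by edges of probability $p'$. Every other leaf is joined to the root by an edge of probability $p$.

Each leaf differs from the root with probability exactly $p$. Hence $\mathcal D_{S_z}(i,j)\le2p=o(1)$, and $S_z$ is $\alpha$-correlated.

Let $y$ indicate which leaves differ from the root. It is independent of the root bit. Its restrictions to the sets $A_i$ and to the individual remaining leaves are mutually independent. On $A_i$ its law is
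$$\mu=\mathrm{Ber}(p)^m\ \text{ if } z_i=0,\qquad \nu=(1-w)\,\mathrm{Ber}(p')^m+w\,\mathrm{Ber}(1-p')^m\ \text{ if } z_i=1 .$$

**Lemma 1** *If $z$ and $z'$ differ in $j$ places, then $V(S_z,S_{z'})\ge jw/5$.*

**Proof:** The all-ones vector has probability $a_0=p^m=1/n$ under $\mu$. Its probability $a_1$ under $\nu$ satisfies $a_1\le2/n$ and
$$a_1\ge\frac{1-w-mw/p}{n}+w(1-mp)\ge a_0+\frac w2 .$$
Let $j\ge1$. By symmetry, assume that there are $j'\ge j/2$ indices with $z_i=1$ and $z'_i=0$. The probability that $y$ is all ones on none of these sets differs between the two trees by
$$(1-a_0)^{j'}-(1-a_1)^{j'}\ge j'(a_1-a_0)(1-a_1)^{j'}\ge j'w/4 .$$
So the two laws of $y$ are at distance at least $jw/4$.

The number of ones in $y$ has mean $pn$, and is a sum over independent blocks of size at most $m$. By Hoeffding's inequality it is less than $n/2$ except with probability $e^{-\Omega(n/m)}$. In that case $y$ can be read off from the column, as the set of minority positions. The exceptional probability is $o(w)$, which proves the lemma. ∎

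**Lemma 2** *The function $h=\nu/\mu-1$ satisfies $\mathbb E_\mu|h|\le2(m+1)w$ and $|h|\le2wn$.*

**Proof:** The laws $\nu$ and $\mu$ can be coupled so that they differ with probability at most $w+m(p-p')\le(m+1)w$. This gives the first bound. The first component of $\nu$ contributes $1\pm O(mw/p)$ to $\nu/\mu$, and the second contributes at most $w/p^m=wn$. ∎

## 2.2 Detecting One Hidden Set

We now isolate a single clade, keeping only the properties that the proof needs. Through Section 2.4, fix constants $c\ge1$ and $0<\gamma<1$, and assume
$$m\le\ln n,\qquad \ln^{-2}n\le p\le\tfrac12,\qquad k\le n^c,\qquad n\le B\le n^c,\qquad \delta\ge n^{-c}.\tag{1}$$
Let $\mu=\mathrm{Ber}(p)^m$. Let $\nu=(1+h)\mu$ be any distribution in which every coordinate has mean $p$ and
$$\mathbb E_\mu|h|\le\delta,\qquad |h|\le n\delta.\tag{2}$$

Choose a uniformly random $m$-subset $A$ of $\{1,\dots,n\}$. In the *null* case, the columns have law $\mathrm{Ber}(p)^n$ and are independent of $A$. In the *planted* case, each column has law $\nu$ on $A$ and independent $\mathrm{Ber}(p)$ entries elsewhere. In both cases the columns are independent given $A$. Probabilities in Sections 2.2–2.4 refer to the null case unless we say otherwise.

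The letter $L$ denotes a factor $(\ln n)^{O(1)}$ that may change from line to line. *Negligible* means $n^{-\omega(1)}$. Implied constants may depend on the fixed parameters, but all estimates are uniform over algorithms and over the data in (1) and (2).

For functions of $A$, write
$$\langle f,f'\rangle=\mathbb E_A[ff'],\qquad |f|_q=(\mathbb E_A|f|^q)^{1/q}.$$
We use $\|\cdot\|_q$ for the $L^q$ norm over all the randomness present. For a function $G$ on $\{0,1\}^m$, let $G_t$ be the function of $A$ obtained by applying $G$ to the entries of $X_t$ in $A$.

The functions $\phi_T(x)=\prod_{i\in T}(x_i-p)/\sqrt{p(1-p)}$ form an orthonormal basis. Write $G^{\le r}$, $G^{=r}$ and $G^{>r}$ for the parts of $G$ of the indicated degrees $|T|$. We use the following form of hypercontractivity [15, Theorem 10.21]: a polynomial $F$ of degree at most $i$ in independent $\mathrm{Ber}(p)$ bits satisfies
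$$\|F\|_j\le(j/p)^{i/2}\|F\|_2\quad\text{for all real } j\ge2 .$$

**Lemma 3** *Fix $C\ge1$, and put $K=n^C$, $Q=n^{1-\gamma}$ and $r=\lceil12C/\gamma\rceil$. Let $f$ be a fixed function of $A$.*

*(a) For every $G$, we have $|G^{\le r}|\le L\,\mathbb E_\mu|G|$ pointwise.*

*(b) If $|G|\le1$ and $|f|\le K$, then $\Pr[\,|\langle f,G^{>r}_t\rangle|>1/K\,]\le e^{-Q}$.*

*(c) If $|f|_2\le1$, then $\langle f,h^{\le r}_t\rangle$ has mean zero, and its $L^j$ norm is at most $jL\delta/n$ for every $j\ge2$, with $L$ independent of $j$.*

**Proof:** We have $|\phi_T|\le p^{-|T|/2}$, and there are at most $(m+1)^r$ sets $T$ of size at most $r$. So $|G^{\le r}|\le(m+1)^rp^{-r}\,\mathbb E_\mu|G|$, which is (a).

Let $F=\langle f,G_t\rangle$, viewed as a function of $X_t$. Its coefficient at $T$ is $\mathbb E_A[f(A)1_{T\subseteq A}\hat G_A(T)]$, where $\hat G_A$ denotes the coefficients of $G$ placed on $A$. Since $\Pr[T\subseteq A]\le(m/n)^{|T|}$, Cauchy–Schwarz and Parseval give
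$$\|F^{=i}\|_2^2\le(m/n)^i\,|f|_2^2\,\|G^{=i}\|_2^2.$$
Hypercontractivity now yields
$$\|F^{=i}\|_j\le|f|_2\,\|G^{=i}\|_2\,\Big(\frac{jm}{pn}\Big)^{i/2}.\tag{3}$$

For (b), take $j=Q$, so that $jm/(pn)\le n^{-\gamma/2}$. Summing (3) over $i>r$ bounds the $L^Q$ norm by $2Kn^{-\gamma r/4}\le1/(eK)$. Apply Markov's inequality.

For (c), note that $h$ has no terms of degree 0 or 1, because $\nu$ and $\mu$ have the same one-coordinate marginals. Also $|h^{\le r}|\le L\delta$, by (a). Put $a=jm/(pn)$. If $a\le1/4$, summing (3) over $2\le i\le r$ gives the bound $2aL\delta$. If $a>1/4$, the pointwise bound $L\delta\le4aL\delta$ suffices. ∎

## 2.3 Short Summaries Imply Small Terms

For an interval $I$ of column indices, the likelihood ratio of the planted case to the null case, given $A$, is
$$\prod_{t\in I}(1+h_t)=\sum_{d\ge0}H_{I,d},\qquad H_{I,d}=e_d\big((h_t)_{t\in I}\big).$$
Here $e_d$ is the elementary symmetric polynomial of degree $d$.

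For a real vector $\vec a$, put $\Phi(\vec a)=|\sum a_t|+(\sum a_t^2)^{1/2}$. For fixed $d\ge1$,
$$\begin{aligned}|e_d(\vec a)|&=O\big(\Phi(\vec a)^d\big),\\ |e_d(\vec a+\vec a')-e_d(\vec a)|&=O\big(\Phi(\vec a')\,(\Phi(\vec a)+\Phi(\vec a'))^{d-1}\big),\end{aligned}\tag{4}$$
with constants independent of the length of the vectors. Indeed, the power sum of degree $d$ obeys both bounds: trivially for $d=1$, and by Cauchy–Schwarz for $d\ge2$. Newton's identities express $e_d$ as a fixed combination of products of power sums of total degree $d$.

**Definition:** An interval $I$ is *short* if $\delta^2\max(|I|,B,n^2)\le n^{-4\gamma}$.

The next lemma holds for any summary of the data, however it is computed.

**Lemma 4** *Fix $d\ge1$ and an even $q\ge2$. Let $I$ be short, and let $W$ be a function of the columns that takes at most $4^B$ values. Put $u=\mathbb E[H_{I,d}\mid A,W]$. Then:*

*(a) $\|u\|_q\le n^{-\gamma d}$;*

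*(b) if $|I|\le n^2$ and $B\le n^2$, then $\|u\|_2\le n^\gamma\delta\sqrt B$.*

**Proof:** For (b) we take $q=2$. Use Lemma 3 with $C=4cdq$, and split $h=\ell+g$, where $\ell=h^{\le r}$ and $g=h^{>r}$. Then
$$|\ell|\le L\delta\le 1,\qquad |g|\le2n\delta\le1,\qquad \mathbb E_\mu|g|\le L\delta .$$
Put $\Delta=n^{-3\gamma/2}$ and $\theta=n^{\gamma/2}\delta\sqrt B$. Because $I$ is short, each of $\theta$, $n\delta$ and $\delta\sqrt{|I|}$ is at most $\Delta$.

For each attainable value $v$ of $W$, let $u_v$ be the corresponding function of $A$. Define a *test function*
$$\sigma_v=\begin{cases}(u_v/|u_v|_q)^{q-1}&\text{if }|u_v|_q\ge\delta^d,\\ 0&\text{otherwise.}\end{cases}$$
These are at most $4^B$ fixed functions. They satisfy $|\sigma_v|_{q/(q-1)}\le1$. Since $|H_{I,d}|\le k^d$, they also satisfy $|\sigma_v|\le K$ pointwise. As $A$ is independent of the columns,
$$|u_v|_q\le\delta^d+\mathbb E\big[\langle\sigma_v,H_{I,d}\rangle\mid W=v\big].\tag{5}$$
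We will bound $\langle\sigma,H_{I,d}\rangle$ for all test functions at once, outside an event of negligible probability.

*Step 1: each test function is sensitive to few columns.* Substituting $h_t=\ell_t+g_t$ expands $H_{I,d}$ into monomials, each with $d$ distinct indices. Call $t$ *exceptional* for $\sigma$ if some monomial $F$ containing the factor $g_t$ has $|\langle\sigma,F\rangle|>1/K$. Call such a pair $(F,t)$ a *witness*. There are at most $(2k)^d$ candidate pairs.

Let $j=\lceil4B/Q\rceil$. If $\sigma$ has at least $dj$ exceptional indices, we can greedily select witnesses $(F_1,t_1),\dots,(F_j,t_j)$ such that $t_i$ occurs in none of $F_1,\dots,F_{i-1}$.

Consider any fixed sequence of candidates with this last property, and condition on all columns except $X_{t_j}$. This determines whether the first $j-1$ pairs are witnesses. The last pair is a witness with probability at most $e^{-Q}$, by Lemma 3(b) with $G=h$ and with $f$ equal to $\sigma$ times the other factors of $F_j$. By induction, all $j$ pairs are witnesses with probability at most $e^{-jQ}$.

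A union bound over test functions and sequences gives
$$4^B\big((2k)^de^{-Q}\big)^j\le4^Be^{-jQ/2}\le(4/e^2)^B,$$
which is negligible. We may therefore assume that every $\sigma$ has a set $J$ of at most $M=dj=O(Bn^{\gamma-1})$ exceptional indices.

Let $\vec\ell=(\ell_t)_{t\in I}$ and $\vec g_J=(g_t1_{t\in J})_{t\in I}$. Every monomial of $H_{I,d}$ that is missing from $e_d(\vec\ell+\vec g_J)$ contains a factor $g_t$ with $t\notin J$. Hence
$$\big|\langle\sigma,\,H_{I,d}-e_d(\vec\ell+\vec g_J)\rangle\big|\le(2k)^d/K\le\delta^d.\tag{6}$$

*Step 2: no small set of columns carries much signal.* Outside an event of negligible probability, the following hold for all $j\le dq$ and all choices of indices.

1. If some index occurs exactly once among $t_1,\dots,t_j$, then $|\mathbb E_A\,g_{t_1}\cdots g_{t_j}|\le1/K$.
2. If $t_1,\dots,t_j$ are distinct, then $\mathbb E_A|g_{t_1}\cdots g_{t_j}|\le L\delta^j$.
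3. For every $A$, every initial segment of $\vec\ell$ has $\Phi\le L\Delta$.

For the first property, apply Lemma 3(b) to the column that occurs once, conditionally on the others.

For the second, let $f=|g_{t_1}\cdots g_{t_{j-1}}|$. Lemma 3(a) and (b), with $G=|g|$, give
$$\langle f,|g_{t_j}|\rangle\le L\delta\,\mathbb E_Af+1/K$$
except with probability $e^{-Q}$. Induct on $j$, using $1/K\le\delta^j$. These two properties need only a union bound over polynomially many tuples.

For the third, fix $A$ and a segment. The terms $\ell_t$ are independent and have mean zero. By Hoeffding's inequality their sum is at most $\max|\ell|\sqrt{|I|}\ln^2n$ in absolute value, except with probability $2e^{-(\ln^4n)/2}$. There are at most $kn^m\le ke^{\ln^2n}$ choices of $A$ and the segment. The sum of squares is always at most $L\delta^2|I|$.

Now let $|J|\le M$, and let $j\le dq$ be positive and even. Expand the two terms on the right of
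$$\Phi(\vec g_J)^j\le2^j\Big[\Big(\sum_{t\in J}g_t\Big)^j+\Big(\sum_{t\in J}g_t^2\Big)^{j/2}\Big],$$
and average over $A$. By the first property, products in which some index occurs exactly once contribute $O(k^j/K)=O(\delta^j)$.

Every other product has $i$ distinct indices, where $1\le i\le j/2$. There are $O(M^i)$ such products. By the second property, together they contribute at most
$$LM^i(n\delta)^{j-i}\delta^i=L(n\delta)^{j-2i}(Mn\delta^2)^i .$$
Since $Mn\delta^2=O(\theta^2)$, we obtain
$$\mathbb E_A\,\Phi(\vec g_J)^j\le L\theta^2\Delta^{j-2}.$$
Use this with $j=q$ and $j=dq$. Together with (4) and the third property, it gives
$$\big|e_d(\vec\ell+\vec g_J)-e_d(\vec\ell)\big|_q^q\le L\theta^2\Delta^{dq-2}.\tag{7}$$
Also $|e_d(\vec\ell)|\le L\Delta^d$ pointwise. By (6), (7) and Hölder's inequality, every test function satisfies
$$\langle\sigma,H_{I,d}\rangle\le L\Delta^d.\tag{8}$$

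*Step 3: a sharper estimate in case (b).* For $q=2$, the norm in (7) is at most $L\theta$. It remains to bound $\langle\sigma,e_d(\vec\ell)\rangle$. Write
$$e_d(\vec\ell)=\sum_{t\in I}f_t\ell_t,\qquad f_t=e_{d-1}\big((\ell_i)_{i\in I,\,i<t}\big).$$
Let $\xi_t=\langle\sigma f_t,\ell_t\rangle$ if $\max_A|f_t|\le1$, and let $\xi_t=0$ otherwise. When the third property holds, the second alternative never occurs: $f_t=1$ for $d=1$, and $|f_t|\le L\Delta^{d-1}\le1$ for $d\ge2$.

By Lemma 3(c), the $\xi_t$ are martingale differences. Their conditional absolute moments of order $j\ge2$ are at most $j!\,\beta^j$, where $\beta=L\delta/n$. Take $a=\sqrt B/(2\beta n)$. Then $a\beta\le1/2$, so the conditional mean of $e^{a\xi_t}$ is at most $1+2a^2\beta^2$. Since $|I|\le n^2$, we get $\mathbb E\,e^{a\sum\xi_t}\le e^{B/2}$, and therefore
$$\Pr\Big[\sum_t\xi_t>6\beta n\sqrt B\Big]\le e^{-5B/2}.$$
This remains negligible after a union bound over the $4^B$ test functions. So in case (b) we may also assume
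$$\langle\sigma,H_{I,d}\rangle\le L\theta.\tag{9}$$

*Step 4: conclusion.* Let $\mathcal E$ be the union of the excluded events. Let $\Theta$ be the right side of (8) in case (a), and of (9) in case (b). We always have $|\langle\sigma,H_{I,d}\rangle|\le k^d$, so (5) gives
$$|u_W|_q\le\delta^d+\Theta+k^d\Pr[\mathcal E\mid W].$$
The last term has $L^q$ norm at most $k^d\Pr[\mathcal E]^{1/q}$, which is negligible. Thus $\|u\|_q\le L\Delta^d\le n^{-\gamma d}$. In case (b), $\|u\|_2\le L\theta\le n^\gamma\delta\sqrt B$. ∎

## 2.4 Small Terms Imply Indistinguishability

Lemma 4 alone cannot prove hardness, because an arbitrary summary could simply name the most likely set $A$. We must now use the fact that the summary is produced by a streaming algorithm.

Fix a deterministic algorithm with budget $B$. For an interval $I$, let the *record* $W_I$ list the states in which the algorithm enters and leaves $I$ on each pass. It takes at most $4^B$ values.

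We use the rectangle property familiar from communication complexity. Partition the columns into intervals $I_1,\dots,I_a$, and let $\mathcal W$ be the list of their records. An input produces a given attainable value of $\mathcal W$ exactly when, in every interval, its columns take each listed entry state to the corresponding exit state. This is a separate condition on each interval, and the condition on $I_i$ is determined by $W_{I_i}$.

Given $A$ and $\mathcal W$, the intervals are therefore independent, and the law of the columns in $I_i$ depends only on $W_{I_i}$. Consequently, if $F_i$ depends only on $A$ and the columns of $I_i$, then
$$\mathbb E\Big[\prod_iF_i\ \Big|\ A,\mathcal W\Big]=\prod_i\mathbb E[F_i\mid A,W_{I_i}].\tag{10}$$

Fix an even integer $D>2c/\gamma$, and define
$$u_{I,d}=\mathbb E[H_{I,d}\mid A,W_I],\qquad\lambda_I=\sum_{d\ge0}u_{I,d},\qquad U_I=\sum_{d=0}^Du_{I,d}.$$
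Both $\lambda_I$ and $U_I$ have mean 1. Moreover $\lambda_I\ge0$, since it is the conditional expectation of a likelihood ratio.

**Lemma 5** *If $I$ is short, then $\epsilon_I:=\|\lambda_I-U_I\|_1=O(|I|^2n^{-\gamma D})$.*

**Proof:** If $|I|=1$, then $\epsilon_I=0$. Otherwise split $I$ into nearly equal intervals $I'$ and $I''$, which are also short. Mark their quantities with primes. By (10),
$$\lambda_I=\mathbb E[\lambda'\lambda''\mid A,W_I],\qquad U_I=\mathbb E\Big[\sum_{i+j\le D}u'_iu''_j\ \Big|\ A,W_I\Big].$$
Lemma 4(a) and Cauchy–Schwarz give $\|u'_iu''_j\|_1\le n^{-\gamma(i+j)}$ for $i,j\le D$. Hence
$$\epsilon_I\le\|\lambda'\lambda''-U'U''\|_1+O(n^{-\gamma D}).$$
By (10) and the independence of the columns, both $\lambda'\lambda''$ and $U'U''$ have mean 1. So
$$\|\lambda'\lambda''-U'U''\|_1=2\,\mathbb E(U'U''-\lambda'\lambda'')_+ .$$
This one-sided form lets us ignore large values of $\lambda'$ and $\lambda''$.

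Let $Y=\max(|U'-1|,|U''-1|)$. Lemma 4(a) with $q=D$ gives $\mathbb EY^D=O(n^{-\gamma D})$. There are two cases.

Case 1: $Y\le1$. Then $U',U''\in[0,2]$, and
$$\begin{aligned}(U'U''-\lambda'\lambda'')_+&\le U'U''-\min(U',\lambda')\min(U'',\lambda'')\\&\le2(U'-\lambda')_++2(U''-\lambda'')_+ .\end{aligned}$$

Case 2: $Y>1$. Then $(U'U''-\lambda'\lambda'')_+\le|U'U''|\le4Y^D$.

Since $\mathbb E(U'-\lambda')_+=\epsilon_{I'}/2$, and likewise for $I''$, we conclude that
$$\epsilon_I\le2\epsilon_{I'}+2\epsilon_{I''}+O(n^{-\gamma D}).$$
The recursion has depth $\lceil\log_2|I|\rceil$, which gives the stated bound. ∎

**Theorem 1** *Assume (1) and (2), with $\nu$ having all coordinate means $p$, and suppose that $\delta\le n^{-1-2\gamma}R(n,k,B)$. For every deterministic algorithm with budget $B$, the joint laws of $A$ and the final state in the null and planted cases are at variational distance $o(1)$.*

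**Proof:** Partition the columns into intervals $I_i$. The final state is part of $\mathcal W$, and by (10) the likelihood ratio of $(A,\mathcal W)$ is $\Lambda=\prod_i\lambda_{I_i}$. It suffices to show that $\|\Lambda-1\|_1=o(1)$.

Case 1: $B\ge n^2$. Here $R=n/\sqrt{\max(k,B)}$, so the whole input is a short interval $I$. Use the partition with one part. Lemmas 4(a) and 5 give
$$\|\lambda_I-1\|_1=O(n^{-\gamma}+k^2n^{-\gamma D})=o(1).$$

Case 2: $B<n^2$. Here $R=\min(1,n^2/\sqrt{kB})$, so both $\delta^2n^2$ and $\delta^2kB/n^2$ are at most $n^{-4\gamma}$. Use $\lceil k/n^2\rceil$ intervals of length at most $n^2$. All of them are short.

By (10), the variables $Z_i=U_{I_i}-1$ are pairwise orthogonal. Lemma 4(b) then gives
$$\mathbb E\Big(\sum_iZ_i\Big)^2=\mathbb E\sum_iZ_i^2\le\Big(\frac k{n^2}+1\Big)D^2n^{2\gamma}\delta^2B\le2D^2n^{-2\gamma}.$$
Lemma 5 gives $\sum_i\epsilon_{I_i}=O(k^2n^{-\gamma D})=o(1)$. Hence both $\sum_i(\lambda_{I_i}-1)$ and $\sum_i(\lambda_{I_i}-1)^2$ tend to zero in probability.

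Since $|\ln(1+x)-x|\le x^2$ for $|x|\le1/2$, it follows that $\Lambda\to1$ in probability. As $\Lambda\ge0$ and $\mathbb E\Lambda=1$, we have $\|\Lambda-1\|_1=2\,\mathbb E(1-\Lambda)_+=o(1)$. ∎

## 2.5 From One Clade to the Whole Tree

We combine the clades by Assouad's method (see [9]).

**Theorem 2** *Fix $c\ge1$, $\eta>0$ and $\alpha\in(0,1/2)$. Let $k\le n^c$ and $n\le B\le n^c$. For every randomized algorithm with budget $B$, there is an $\alpha$-correlated CFT $S$ on $n$ leaves such that, with probability $1-o(1)$,*
$$V(S,\hat S)\ge n^{-\eta}R(n,k,B).$$

**Proof:** Let $\gamma=\min(\eta,1)/4$, and use the trees of Section 2.1 with $w=n^{-1-3\gamma}R(n,k,B)$. Choose the disjoint sets $A_1,\dots,A_b$ and the vector $z$ uniformly and independently. Given the sets and the output, let $\hat z$ minimize $V(\hat S,S_{\hat z})$, with ties broken in a fixed way.

We claim that, for any fixed $z$, changing one bit $z_i$ changes the law of $\hat z$ by $o(1)$. Condition on the algorithm's random string, all the root bits, the sets $A_j$ with $j\ne i$, and all entries of the input on those sets. The law of this information does not depend on $z_i$.

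There remain $n'=n-(b-1)m\ge n/2$ leaves, and $A_i$ is a uniform $m$-subset of them. The vectors $y$ restricted to these leaves form a null input if $z_i=0$, and a planted input if $z_i=1$. With the conditioned information built into its updates, the algorithm is a deterministic algorithm of budget $B$ on that input. The vector $\hat z$ is a function of its final state and $A_i$.

Take $\delta=2(m+1)w$. Lemma 2 gives (2) in dimension $n'$, and (1) holds in dimension $n'$ with a larger constant $c$. Since $R(n',k,B)\ge R(n,k,B)/4$, we also have
$$\delta\le(n')^{-1-2\gamma}R(n',k,B).$$
Theorem 1 now proves the claim.

Applying the claim twice shows that, for $i\ne j$, the pair $(z_i,z_j)$ is within distance $o(1)$ of being independent of $\hat z$. So the indicators of the events $\hat z_i\ne z_i$ have means $1/2+o(1)$ and pairwise covariances $o(1)$, uniformly. By Chebyshev's inequality, $\hat z$ and $z$ differ in at least $b/3$ places with probability $1-o(1)$.

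In that event, the triangle inequality and Lemma 1 give
$$V(S_z,\hat S)\ge\tfrac12V(S_z,S_{\hat z})\ge\frac{bw}{30}\ge n^{-4\gamma}R(n,k,B).$$
Some fixed choice of the sets and of $z$ attains at least this probability. ∎

**Remark.** The hard trees can be made binary by resolving their high-degree vertices with edges of probability $2^{-n}$. This changes the law of the whole input by $O(nk2^{-n})$, which is negligible.

# 3 Two Simple Methods and Their Analysis

The upper bounds use known ideas. We give the details to show that Theorem 2 has the right form in every range. Throughout this section $k\le n^c$, and constants may depend on $c$ and $\alpha$.

## 3.1 Distances in Batches

Give each edge the weight $-\ln(1-2P_e)$. The resulting path metric is $\mathcal T_S(i,j)=-\ln(1-2\mathcal D_S(i,j))$. The following lemma is the key estimate of [10, Section 3.3]. We include a short proof based on Buneman's formula [4].

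**Lemma 6** *If $|\mathcal T_S(i,j)-\mathcal T_{S'}(i,j)|\le\xi$ for all $i,j$, then $V(S,S')\le8n\xi$.*

**Proof:** Since the root bit is uniform, we may forget the root and suppress vertices of degree two. Each edge then corresponds to a distinct split of the leaves. Give weight zero to splits that are not edges. The weight of any split is
$$\tfrac12\max\Big\{0,\ \min\big[\mathcal T(i,j)+\mathcal T(i',j')-\mathcal T(i,i')-\mathcal T(j,j')\big]\Big\},$$
where $i,i'$ range over one side and $j,j'$ over the other, with repetition allowed. Indeed, for an edge the minimum is twice its weight. For any other split, the subtrees spanned by the two sides meet, so the minimum is nonpositive.

It follows that the two weights of each split differ by at most $2\xi$, and its two flip probabilities by at most $\xi$. A column can be generated by choosing a uniform common bit and then flipping one side of each split independently. The two trees have at most $4n$ splits between them, so coupling the flips proves the lemma. ∎

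To save memory we use the pivot and spanning tree approach of Agarwala et al. [1]. Streaming versions of that approach appear in [5].

**Algorithm Outline:**

1. Divide the pairs of leaves into $a=O(1+n^2\ln n/s)$ batches, so that the counters for each batch fit in $s/2$ bits. Put all pairs $(1,j)$ in the first batch.
2. Divide each pass into $\lceil a/\pi\rceil$ segments of $k'=\lfloor k/\lceil a/\pi\rceil\rfloor$ columns. Use one segment for each batch. Count the differences for its pairs, and convert their frequencies into estimates $\mathcal T^*(i,j)$.
3. Keep all the estimates $\mathcal T^*(1,j)$. Among the other pairs processed so far, keep only a maximum spanning forest for the weights
$$\Gamma^*(i,j)=\tfrac12\big(\mathcal T^*(1,i)+\mathcal T^*(1,j)-\mathcal T^*(i,j)\big).$$
4. At the end, let $\hat\Gamma(i,j)$ be the least weight on the forest path from $i$ to $j$. Put $\hat{\mathcal T}(1,j)=\mathcal T^*(1,j)$ and, for distinct $i,j\ne1$,
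$$\hat{\mathcal T}(i,j)=\mathcal T^*(1,i)+\mathcal T^*(1,j)-2\hat\Gamma(i,j).$$
5. Output a CFT whose metric fits $\hat{\mathcal T}$ in the maximum norm to within a constant factor of the best possible, perturbing any zero weights negligibly. The algorithm of [1] achieves factor 3 in polynomial time.

Step 3 keeps $O(n)$ counts and leaf labels. These occupy $O(n\ln n)$ bits.

**Lemma 7** *If $s\ge C_0n\ln n$ for a sufficiently large constant $C_0$, then with probability $1-o(1)$ this algorithm has error*
$$O\Big(\frac{n\ln n}{\sqrt k}\max\Big(1,\frac n{\sqrt B}\Big)\Big).$$

**Proof:** We have $\lceil a/\pi\rceil=O(1+n^2\ln n/B)$. If $k'<n^2$, the stated bound holds for any output, since $V\le2$.

Otherwise, Hoeffding's inequality and $\alpha$-correlation show that, with probability $1-o(1)$, all the estimates $\mathcal T^*$ have error at most $\xi=O(\sqrt{\ln n/k'})$. Define $\Gamma$ from $\mathcal T_S$ as in Step 3. Then $|\Gamma^*-\Gamma|\le3\xi/2$.

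The value $\Gamma(i,j)$ is the length shared by the paths from leaf 1 to $i$ and to $j$. So $\Gamma(i,j)\ge\min(\Gamma(i,l),\Gamma(l,j))$. Applying this along the forest path gives $\hat\Gamma\le\Gamma+3\xi/2$. Maximality of the forest gives $\hat\Gamma\ge\Gamma^*\ge\Gamma-3\xi/2$.

Thus $\hat{\mathcal T}$ is within $5\xi$ of $\mathcal T_S$, and the metric of the output is within $O(\xi)$ of $\mathcal T_S$. Apply Lemma 6. ∎

## 3.2 Storing Columns

The second method is the standard minimum-distance estimate [9], applied to a stored sample. Its rate for these trees is known [6].

**Lemma 8** *If $n\le s\le nk$, then one pass suffices for error $O(n\sqrt{\ln n/s})$, with probability $1-o(1)$.*

**Proof:** Store $k'=\lfloor s/n\rfloor$ columns. After suppressing vertices of degree two, there are $n^{O(n)}$ topologies, each with fewer than $2n$ edges. Rounding the edge probabilities gives a family of $n^{O(n)}$ CFTs, one of which, $S_0$, is within $n^{-c}$ of $S$.

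For each ordered pair of trees in the family, consider the event on which the first assigns greater probability than the second. By Hoeffding's inequality, with probability $1-o(1)$ the empirical frequencies of all these events have error at most $\xi=O(\sqrt{n\ln n/k'})$.

Output the tree $\hat S$ in the family whose largest discrepancy from these frequencies is least. Both $S_0$ and $\hat S$ have discrepancy at most $\xi+n^{-c}$. The event belonging to this pair shows that $V(S_0,\hat S)\le4(\xi+n^{-c})$, and the lemma follows. ∎

**Theorem 3** *Fix $c\ge1$ and $\alpha\in(0,1/2)$. Suppose that $k\le n^c$, $s\ge C_0n\ln n$ and $B=\pi s\le nk$. If $\pi=1$ or $B\le\max(k,n^2)$, then there is an algorithm with $\pi$ passes and $s$ bits that, on every $\alpha$-correlated CFT, achieves*
$$V(S,\hat S)=O\big(R(n,k,B)\ln n\big)$$
*with probability $1-o(1)$.*

**Proof:** Any output achieves the first term in the definition of $R$, and Lemma 7 achieves the third. The second term can be strictly the smallest only if $B>\max(k,n^2)$. In that case $\pi=1$, and Lemma 8 applies. ∎

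# 4 Conclusion

For $n^2\le k\le n^{O(1)}$, the rate of Farach and Kannan is optimal, up to a factor $n^{o(1)}$, among sequential algorithms whose memory times passes is at most $k$. Closing the gap of $\sqrt n$ between that rate and the sample bound of [2] requires a budget of essentially the whole input size. Three questions remain.

First, our lower and upper bounds differ by a factor $n^{o(1)}$, and the lower bound needs $k$ to be polynomial in $n$. Some restriction on $k$ is necessary, since the counts of all $2^n$ patterns fit in $O(2^n\log k)$ bits. We do not know how far the range extends.

Second, when $B>\max(k,n^2)$, our matching algorithm spends its entire budget on memory. We do not know whether many passes with less memory can reach the same error. That algorithm also takes exponential time.

Finally, Lemma 5 uses the fact that each pass crosses each interval of columns once. Our proof does not cover algorithms with adaptive random access to the matrix.
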